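# The Limits of Rank Aggregation via Lehmer Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lehmer code aggregation encodes $m$ permutations of $n$ elements as vectors and combines each coordinate separately. We determine how well this approach can approximate the Kemeny ranking in the worst case. The median has approximation ratio exactly $n-1$. If arbitrary scalar rules may replace the median, the best possible ratio is $\Theta(\min\{m,\sqrt n\})$, and the $\sqrt n$ bound is attained by quantiles that vary periodically with the coordinate. If the median is kept and the code is changed, a code based on merge sort achieves ratio $4\lceil\log_2 n\rceil-2$. We also classify all median aggregators in which one dissenting ranking cannot overturn a set of top elements shared by all the others. Within this class, the merge sort code is optimal up to a factor $2+o(1)$, and no subdiagonal code improves on the Lehmer code.

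## 1 Introduction

Many tasks in voting, search and learning call for one ranking that summarizes a collection of rankings. The standard choice is the Kemeny ranking, which minimizes the total Kendall $\tau$ distance to the collection. It is NP-hard to compute, but it has constant-factor approximations [1, 2] and a polynomial time approximation scheme [3].

Li, Mazumdar and Milenkovic [4] proposed a method in which the problem splits into independent scalar problems. Their Lehmer code aggregator (LCA) takes the median or the mode of each coordinate of the Lehmer codes. The result is always a codeword, so nothing has to be repaired afterwards. They proved that the LCA recovers the centroid of a sufficiently concentrated Mallows model from $O(\log n)$ samples. They also suggested using other subdiagonal codes, and left the worst-case analysis open. The method has since been applied to label ranking [5] and to federated aggregation of Mallows samples [6]. A metric inequality of Wang, Mazumdar and Wornell [7] implies that the median has ratio at most $n-1$. We know of no earlier lower bound that covers all scalar rules or a general class of codes.

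The LCA has two ingredients, the scalar rule and the code. We determine how much can be gained by changing either one. The table lists worst-case ratios when $m$ is unrestricted.

| Code | Scalar rule | Best possible ratio |
|---|---|---|
| Lehmer | median | $n-1$ |
| Lehmer | arbitrary | $\Theta(\sqrt n)$ |
| any subdiagonal code | median | $n-1$ |
| length at most $kn$, $k$ a fixed integer | median | $\Theta(n^{1/k})$ |
| any length | median | $\Theta(\log n)$ |

The first two rows are unconditional. The lower bounds in the last three assume that if all rankings but one have the same set of top $j$ elements, then so does the output. The Kemeny rule and the LCA have this property for $m\ge3$. We do not know whether the assumption can be dropped.

Section 2 fixes notation, and Section 3 presents the two new aggregators. Section 4 states the worst-case results, whose proofs are in the Appendix. Section 5 shows that both aggregators keep logarithmic sample complexity for concentrated Mallows models.

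## 2 Mathematical Preliminaries

Let $n,m\ge2$. For $\sigma\in\mathbb S_n$, $\sigma(x)$ is the rank of the element $x\in[n]$. We also write a permutation as a word, from highest to lowest ranked element. The Kendall distance $d_\tau$ counts the pairs ordered differently by two permutations. For a profile $\Sigma=(\sigma_1,\dots,\sigma_m)$, put
$$D(\Sigma,\pi)=\sum_k d_\tau(\sigma_k,\pi),\qquad \mathrm{OPT}=\min_\pi D(\Sigma,\pi).$$
The *ratio* of an aggregator $\Sigma\mapsto\hat\sigma$ is the least $\rho$ such that $D(\Sigma,\hat\sigma)\le\rho\,\mathrm{OPT}$ for all $\Sigma$.

Let $\mathrm{Top}_j(\sigma)=\{x:\sigma(x)\le j\}$ and $\Delta_j(\sigma,\pi)=|\mathrm{Top}_j(\sigma)\,\triangle\,\mathrm{Top}_j(\pi)|$. The sum of the $\Delta_j$ is the Spearman footrule distance, so the Diaconis–Graham inequality [8] reads
$$d_\tau(\sigma,\pi)\le\sum_{j=1}^n\Delta_j(\sigma,\pi)\le2d_\tau(\sigma,\pi).\tag{1}$$

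The Lehmer code is $\mathbf c_\sigma(t)=|\{y<t:\sigma(y)>\sigma(t)\}|$. We use the equivalent coordinates $p_\sigma(t)=t-\mathbf c_\sigma(t)\in[t]$, which give the rank of $t$ among $1,\dots,t$. By [7, Theorem 2],
$$\|p_\sigma-p_\pi\|_1\le d_\tau(\sigma,\pi)\le(n-1)\|p_\sigma-p_\pi\|_1.\tag{2}$$
When $j$ is fixed, write $N_\sigma(U)=|\mathrm{Top}_j(\sigma)\cap U|$ and $N_\sigma(t)=N_\sigma([t])$. Directly from the definitions,
$$\begin{aligned}t\in \mathrm{Top}_j(\sigma)&\implies p_\sigma(t)\le N_\sigma(t-1)+1,\\ t\notin \mathrm{Top}_j(\sigma)&\implies p_\sigma(t)\ge N_\sigma(t-1)+1.\end{aligned}\tag{3}$$

Our examples use one family of permutations. Fix $q\le n$. For $I\subseteq[q]$, the word $\pi_I$ lists $I$ in increasing order, then $q+1,\dots,n$, and then $[q]\setminus I$ in decreasing order. An element $x\le q$ precedes a larger element exactly when $x\in I$. Hence
$$p_{\pi_I}(t)=1+|I\cap[t-1]|\quad(t\le q),\qquad d_\tau(\pi_I,\pi_J)=\sum_{x\in I\triangle J}(n-x).\tag{4}$$

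A *coordinatewise Lehmer aggregator* is given by arbitrary functions $f_t:[t]^m\to[t]$. Its output satisfies $p_{\hat\sigma}(t)=f_t(p_{\sigma_1}(t),\dots,p_{\sigma_m}(t))$. The functions need not be symmetric, monotone or efficiently computable.

A *median code of length $N$* is an injection $\Phi:\mathbb S_n\to\mathbb Z^N$ whose image is closed under coordinatewise medians of any odd number of vectors. Its aggregator decodes the median of the input codewords, and its ratio is the supremum over odd $m$. Every *subdiagonal code*, that is, every bijection onto $\prod_{t=2}^n\{0,\dots,t-1\}$, is a median code of length $n-1$.

A median code is *prefix-respecting* if the following holds for some odd $m\ge3$ and all $j$: whenever $m-1$ inputs have the same set $\mathrm{Top}_j$, the output has that set too.

## 3 Aggregation Algorithms

The first algorithm keeps the Lehmer code. It replaces the median by a quantile that repeatedly sweeps a small interval around $1/2$.

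> **Algorithm 1: Sweeping quantiles**
>
> **Input:** $\Sigma$ and $\eta\in(0,1/4]$.
> 1. Set $M=\lceil4\sqrt{\eta n}\,\rceil$ and $\alpha_t=\frac12-\eta+\frac{2\eta}{M}\big((t-1)\bmod M\big)$.
> 2. For each $t$, let $\hat p(t)$ be the least $i$ such that $p_{\sigma_k}(t)\le i$ for at least $\alpha_tm$ indices $k$.
>
> **Output:** the permutation $\hat\sigma$ with $p_{\hat\sigma}=\hat p$.

The second algorithm keeps the median and changes the code. Let $T$ be a rooted binary tree with leaf set $[n]$, and identify each node with the set of leaves below it. Denote the children of an internal node $v$ by $A_v$ and $B_v$, with $|A_v|\le|B_v|$. The *tree code* of $\sigma$ records, for each $v$, the increasing list of positions that $A_v$ occupies when $\sigma$ is restricted to $v$. Every choice of such lists decodes to a unique permutation, by merging from the leaves upward.

> **Algorithm 2: Tree code aggregation**
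>
> **Input:** $\Sigma$ with $m$ odd, and a tree $T$.
> 1. Compute the tree code of each $\sigma_k$.
> 2. Take the median of each coordinate.
>
> **Output:** the decoded permutation $\hat\sigma$.

The coordinatewise median of strictly increasing lists is strictly increasing. Thus the tree code is a median code, of length $\sum_v|A_v|$. For a balanced tree, encoding is merge sort, and the algorithm takes $O(mn\log n)$ time. For the caterpillar $(\cdots((1\,2)\,3)\cdots n)$, it is the median LCA.

For $i\in[|A_v|]$ and $i'\in[|B_v|]$, define
$$H_v(i,i')=\{\sigma:\text{the $i$th element of $A_v$ in $\sigma$ precedes the $i'$th element of $B_v$}\}.$$
This is the set on which the $i$th entry of the list at $v$ is at most $i+i'-1$. Therefore
$$\hat\sigma\in H_v(i,i')\iff\text{more than half of the $\sigma_k$ lie in }H_v(i,i').\tag{5}$$

**Discussion.** Medians of the ranks $\sigma_k(x)$ give constant-factor approximations, but they need not form a permutation and must be sorted afterwards [2, 9]. Our lower bounds measure the cost of avoiding that step.

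The coordinatewise order on Lehmer codes is the middle order of Bouvel, Ferrari and Tenner [10]. Schwob [11] generalized it using binary trees and classified the distributive lattices between the weak and Bruhat orders on $\mathbb S_n$. We therefore do not claim the tree structures themselves as new. Theorem 4.8 below is an analogue of that classification under a different hypothesis, which involves no lattice, base permutation or Bruhat order. Its proof uses the standard Helly property of median spaces (see [12] for their role in voting) and a special case of Gallai's decomposition of colorings without rainbow triangles [13]. We prove both in the form needed.

## 4 Analysis of the Worst Case

Our first main result limits every way of combining Lehmer coordinates separately.

**Theorem 4.1.** Every coordinatewise Lehmer aggregator has ratio at least $\frac1{384}\min\{m,\sqrt n\}$.

In the proof, each probed coordinate receives two consecutive values, and $r$ rankings report the larger one. We force the output to alternate between the smaller and the larger value. If the rules' thresholds in $r$ vary a lot from one coordinate to the next, some fixed $r$ causes many alternations. If they vary little, we can follow them by changing $r$ at small cost. The two strategies balance at $\sqrt n$.

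The next lemma shows that alternations are expensive. Given $I\subseteq[q]$ and $\hat\sigma$, call $t\le q$ *late* if $t\in I$ and $p_{\hat\sigma}(t)>p_{\pi_I}(t)$. Call it *early* if $t\notin I$ and $p_{\hat\sigma}(t)\le p_{\pi_I}(t)$.

**Lemma 4.2.** If $G$ disjoint intervals of $[q]$ each contain a late and an early element, then $d_\tau(\hat\sigma,\pi_I)\ge G(n-q)/2$.

**Remark 4.1.** Theorem 4.1 also holds for the expected cost, with $1536$ in place of $384$, when the $f_t$ use independent random coins. Shared randomness escapes it, since copying one uniformly chosen input has expected ratio at most $2$.

The lower bound is tight up to a constant factor.

**Theorem 4.3.** Algorithm 1 has ratio at most $32\sqrt{n/\eta}+4/\eta+97$. The best ratio of a coordinatewise Lehmer aggregator is $\Theta(\min\{m,\sqrt n\})$.

Within one sweep the quantile only increases. An input can then make the output alternate repeatedly only by overtaking the quantile, and this requires disagreement among the rankings. We make this precise for each $j$ separately.

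**Lemma 4.4.** For every $\pi$ and $j$, the output of Algorithm 1 satisfies
$$\Delta_j(\hat\sigma,\pi)\le\Big(\frac{2M}\eta+32\Big\lceil\frac nM\Big\rceil+16\Big)\cdot\frac1m\sum_k\Delta_j(\sigma_k,\pi).$$

We next consider other codes. The ratio of a tree code is governed by the height of the tree.

**Theorem 4.5.** The code of a tree of height $h$ is prefix-respecting, and its ratio lies between $h$ and $4h-2$. For all sufficiently large $n$, every tree code has ratio at least $2\log_2n-3$.

The upper and lower bounds come from the following two lemmas.

**Lemma 4.6.** For every $\pi$ and $j$, the output of Algorithm 2 on a tree of height $h$ satisfies
$$\sum_k\Delta_j(\sigma_k,\hat\sigma)\le(2h-1)\sum_k\Delta_j(\sigma_k,\pi).$$
If more than half of the inputs have the same set $\mathrm{Top}_j$, so does $\hat\sigma$.

**Lemma 4.7.** If the subtree at a node $v$ has height at least $q-1\ge1$, then the ratio of the tree code is at least
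$$2q-1-\frac{q(q-1)}{q-1+n-|v|}.$$

Our second main result says that the tree codes exhaust all possibilities.

**Theorem 4.8.** For every prefix-respecting median code of length $N$, there is a tree $T$ such that the code's aggregator coincides with Algorithm 2 on $T$ for all odd $m$. Moreover, $N\ge\sum_v|A_v|$.

The tree is read off from the way the aggregator selects its first element. The Helly property then forces the rest of the aggregator.

**Corollary 4.9.** Among prefix-respecting median codes, the following hold.

1. Every subdiagonal code gives the median LCA, up to relabeling the elements. Its ratio is exactly $n-1$.
2. For every integer $k\ge1$, the best ratio at length at most $kn$ lies between $\frac12n^{1/k}-1$ and $4kn^{1/k}$.
3. For large $n$, the best ratio at any length lies between $2\log_2n-3$ and $4\lceil\log_2n\rceil-2$.

## 5 Analysis of the Mallows Model

In the model $\mathrm{MM}(\sigma_0,\phi)$, the probability of $\sigma$ is proportional to $\phi^{d_\tau(\sigma,\sigma_0)}$. The median guarantee of [4] covers $\phi<1/2$. For each fixed $\phi$ in that range, Algorithm 1 with a small constant $\eta$ combines logarithmic sample complexity with ratio $O(\sqrt n)$.

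**Proposition 5.1.** Let $\Sigma$ consist of $m\ge\frac1{2\gamma^2}\ln\frac{2n}\delta$ independent samples from $\mathrm{MM}(\sigma_0,\phi)$. Then $\hat\sigma=\sigma_0$ with probability at least $1-\delta$ for Algorithm 1 if $\gamma=\frac12-\eta-\phi>0$, and for Algorithm 2 if $\gamma=\frac12-\frac{\phi}{1-\phi}>0$.

*Proof.* By [4, Lemma 4.5], each of the events $p_\sigma(t)<p_{\sigma_0}(t)$ and $p_\sigma(t)>p_{\sigma_0}(t)$ has probability at most $\phi$. Algorithm 1 succeeds if all $2n$ of these events have empirical frequency below $\frac12-\eta$.

For Algorithm 2, let $Z_n=\prod_{i\le n}\frac{1-\phi^i}{1-\phi}$ be the normalizing constant. Then
$$\mathbb P[\mathrm{Top}_j(\sigma)=\mathrm{Top}_j(\sigma_0)]=\frac{Z_jZ_{n-j}}{Z_n}\ge\prod_{i\ge1}(1-\phi^i)\ge1-\frac\phi{1-\phi}.$$
By Lemma 4.6, the algorithm succeeds if each of these $n$ events has frequency above $\frac12$. Hoeffding's inequality and a union bound finish both cases. ∎

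# Appendix

## A Proof of Lemma 4.2

Fix one of the $n-q$ values of $j$ with $|I|<j\le|I|+n-q$. Then $\mathrm{Top}_j(\pi_I)\cap[q]=I$.

Suppose that $\mathrm{Top}_j(\hat\sigma)$ agrees with $I$ on one of the given intervals. Then $N_{\hat\sigma}(t-1)-|I\cap[t-1]|$ is constant as $t$ ranges over that interval. By (3) and (4), it is positive at a late $t$ and nonpositive at an early $t$, a contradiction.

Thus $\Delta_j(\hat\sigma,\pi_I)\ge G$. Sum over $j$ and apply (1). ∎

## B Proof of Lemma 4.4

Let $\delta_t$ be the fraction of indices $k$ with $t\in \mathrm{Top}_j(\sigma_k)\triangle \mathrm{Top}_j(\pi)$, and put $\Delta=\sum_t\delta_t=\frac1m\sum_k\Delta_j(\sigma_k,\pi)$. Define the offsets $o_k(t)=N_{\sigma_k}(t-1)-N_\pi(t-1)$. Let $P_t(i)$ be the fraction of $k$ with $o_k(t)\le i$. From $t$ to $t+1$, a fraction $\delta_t$ of the offsets change, each by one. Hence
$$\sum_{i\in\mathbb Z}|P_{t+1}(i)-P_t(i)|\le\delta_t,\qquad\frac1m\sum_k|o_k(t)|\le\Delta.\tag{6}$$

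The walk $e(t)=N_{\hat\sigma}(t)-N_\pi(t)$ has $e(0)=e(n)=0$ and makes exactly $\Delta_j(\hat\sigma,\pi)$ nonzero steps. Say that $t$ is a step *on level $i$* if $\{e(t-1),e(t)\}=\{i,i+1\}$. On each level, up-steps and down-steps alternate and are equal in number. We claim that
$$\begin{aligned}t\text{ is an up-step on level }i&\implies P_t(i)\ge\alpha_t-\delta_t,\\ t\text{ is a down-step on level }i&\implies P_t(i)\le\alpha_t+\delta_t.\end{aligned}\tag{7}$$

At an up-step, $t\in \mathrm{Top}_j(\hat\sigma)\setminus \mathrm{Top}_j(\pi)$. At least an $\alpha_t$ fraction of the inputs satisfy $p_{\sigma_k}(t)\le\hat p(t)\le N_{\hat\sigma}(t-1)+1$. By (3), those among them with $t\notin \mathrm{Top}_j(\sigma_k)$ have $o_k(t)\le e(t-1)=i$.

At a down-step, $t\in \mathrm{Top}_j(\pi)\setminus \mathrm{Top}_j(\hat\sigma)$ and $e(t-1)=i+1$. If $o_k(t)\le i$ and $t\in \mathrm{Top}_j(\sigma_k)$, then (3) gives
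$$p_{\sigma_k}(t)\le N_{\sigma_k}(t-1)+1\le N_{\hat\sigma}(t-1)<\hat p(t).$$
This holds for less than an $\alpha_t$ fraction of the inputs, which proves (7).

Divide $[n]$ into $\lceil n/M\rceil$ *sweeps*, the blocks of at most $M$ consecutive indices on which $\alpha_t$ increases. Call level $i$ *far* if $\max\{i+1,-i\}>8\Delta$. We count the down-steps in three groups.

1. *Down-steps on far levels.* If $i\ge0$ is far, Markov's inequality and (6) give $P_t(i)>7/8$. Since $\alpha_t\le3/4$, every down-step on that level has $\delta_t>1/8$. If $i<0$ is far, then $P_t(i)<1/8$, and every up-step on that level has $\delta_t>1/8$. At most $8\Delta$ indices have $\delta_t>1/8$, so this group has size at most $8\Delta$.

2. *Other down-steps that are the last step on their level within their sweep.* At most $16\Delta$ levels are not far. This group has size at most $16\Delta\lceil n/M\rceil$.

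3. *The remaining down-steps.* Match such a step $s$, on level $i$, with the next step $t$ on that level. It is an up-step in the same sweep, so (7) gives
$$\frac{2\eta}M\le\alpha_t-\alpha_s\le P_t(i)-P_s(i)+\delta_s+\delta_t.$$
On each level the intervals $[s,t]$ are disjoint, and no index belongs to two matched pairs. By (6), the right-hand sides sum to at most $2\Delta$. This group has size at most $M\Delta/\eta$.

Doubling the total gives the lemma. ∎

## C Proof of Lemma 4.6

For an internal node $v$ with children $A=A_v$ and $B=B_v$, and any $\sigma$, put
$$u=N_\sigma(A)-N_{\hat\sigma}(A),\qquad w=N_{\hat\sigma}(B)-N_\sigma(B),\qquad\psi_v(\sigma)=\operatorname{median}(u,w,0).$$
We have $2|\psi_v(\sigma)|=|u|+|w|-|u-w|$ and $u-w=N_\sigma(v)-N_{\hat\sigma}(v)$. The last quantity vanishes at the root. Summing over the internal nodes therefore telescopes to
$$\Delta_j(\sigma,\hat\sigma)=2\sum_v|\psi_v(\sigma)|.\tag{8}$$

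If $\psi_v(\sigma)>0$, then $u,w>0$. In that case $H_v\big(N_{\hat\sigma}(A)+1,N_{\hat\sigma}(B)\big)$ contains $\sigma$ but not $\hat\sigma$. By (5), fewer than half of the inputs have $\psi_v>0$. Symmetrically, fewer than half have $\psi_v<0$. So $0$ is the median of the numbers $\psi_v(\sigma_k)$, and
$$\sum_k|\psi_v(\sigma_k)|\le\sum_k|\psi_v(\sigma_k)-\psi_v(\pi)|.\tag{9}$$

The value $\psi_v(\sigma)$ depends only on $\mathrm{Top}_j(\sigma)$. We can turn $\mathrm{Top}_j(\pi)$ into $\mathrm{Top}_j(\sigma_k)$ by $\Delta_j(\sigma_k,\pi)/2$ exchanges of one element for another. An exchange changes each of $u$ and $w$, and hence $\psi_v$, by at most one. It affects only the internal nodes containing one of the two elements, and there are at most $2h-1$ of these. Together with (8) and (9), this proves the inequality.

If more than half of the inputs share $\mathrm{Top}_j$, their common value of $\psi_v$ is the median value $0$, for every $v$. The second assertion now follows from (8). ∎

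## D Proof of Lemma 4.7

Choose a path $v_1\subset\dots\subset v_q=v$ in which each node is a child of the next, and put $n'=q+n-|v|$. Relabel so that $1\in v_1$, $t\in v_t\setminus v_{t-1}$ for $2\le t\le q$, and the elements outside $v$ are $q+1,\dots,n'$. For $I\subseteq[q]$, form $\pi_I$ on $[n']$ and append the remaining elements of $v$ in a fixed order.

The list at $v_t$, for $t\ge2$, depends only on $|I\cap[t-1]|$. The list at a proper ancestor of $v$ depends only on $|I|$. All other lists are independent of $I$.

Let $x,y,z$ be the permutations obtained when $I$ consists of the odd numbers, the odd numbers other than $1$, and the even numbers, respectively. Their counts $|I\cap[t]|$, for $1\le t\le q$, are $\lceil t/2\rceil$, $\lceil t/2\rceil-1$ and $\lfloor t/2\rfloor$. Hence each list of $z$ equals the corresponding list of $x$ or of $y$.

A profile with $s$ copies of $x$, $s$ copies of $y$ and one copy of $z$ therefore has output $z$. Compare its cost with that of $x$ and let $s\to\infty$. By (4), the ratio is at least
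$$\frac{d_\tau(x,z)+d_\tau(y,z)}{d_\tau(x,y)}=\frac{2\sum_{t=1}^q(n'-t)-(n'-1)}{n'-1}=2q-1-\frac{q(q-1)}{n'-1}.\qquad∎$$

On this profile $z$ is also the coordinatewise mode. Taking the caterpillar and $q=n$ shows that the mode LCA has ratio at least $n-1$ when $m$ is unrestricted.

## E Proof of the Main Results

### E.1 Proof of Theorem 4.1

We may assume that $n\ge8$ and that the ratio $\rho\ge1$ is finite. A unanimous profile has $\mathrm{OPT}=0$, so $f_t(a,\dots,a)=a$ for all $a\in[t]$. Put
$$\ell=2\lfloor n/8\rfloor\ge n/8,\qquad q=2\ell\le n/2,\qquad R=4(\rho+1).$$

**The profiles.** For $b\in\{0,1\}^\ell$, let
$$I=\{2s-1:s\in[\ell]\text{ is even}\}\cup\{2s:b_s=1\}.$$
A *zigzag* is a sequence $r_0=0,r_1,\dots,r_\ell$ in $\{0,\dots,m\}$ with $r_s\ge r_{s-1}$ for odd $s$ and $r_s\le r_{s-1}$ for even $s$. Its variation is $V=\sum_s|r_s-r_{s-1}|$.

Obtain $I_k$ from $I$ by toggling the element $2s-1$ whenever exactly one of $r_{s-1},r_s$ is at least $k$. Set $\sigma_k=\pi_{I_k}$. A toggle adds an element for odd $s$ and removes one for even $s$. By (4),
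$$D(\Sigma,\pi_I)\le nV,\qquad p_{\sigma_k}(2s)=a_s+\mathbf 1[k\le r_s],$$
where $a_s=p_{\pi_I}(2s)$. The number $a_s$ depends only on $b_1,\dots,b_{s-1}$, and $a_s\le2s-1$ because $1\notin I$.

Let $g_s(r)=1$ if $f_{2s}$ exceeds $a_s$ when its first $r$ arguments are $a_s+1$ and the others are $a_s$. Otherwise let $g_s(r)=0$. Then $g_s(0)=0$ and $g_s(m)=1$, and the function $g_s$ is determined by $b_1,\dots,b_{s-1}$.

The element $2s$ is late if $b_s=g_s(r_s)=1$, and early if $b_s=g_s(r_s)=0$. Let $G$ be the largest number of disjoint intervals that each contain an even element of both kinds. Lemma 4.2 and the triangle inequality give
$$\frac{mGn}4\le m\,d_\tau(\hat\sigma,\pi_I)\le D(\Sigma,\hat\sigma)+D(\Sigma,\pi_I)\le(\rho+1)nV.$$
Thus, for every $b$ and every zigzag,
$$mG\le RV.\tag{10}$$
From now on, $b$ is uniformly random.

**Constant zigzags.** Fix $r$ and take $r_1=\dots=r_\ell=r$. Then $V\le m$, so $G\le R$. Let $X_r$ be the number of maximal constant runs in $g_1(r),\dots,g_\ell(r)$. Let $\xi_i$ indicate that $b_s=g_s(r)$ at the first index $s$ of the $i$th run. For $i>X_r$, let $\xi_i$ be a fresh fair bit.

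Both $g_s(r)$ and the event that a run starts at $s$ are determined before $b_s$ is revealed. Hence, conditionally on $X_r\ge2i-1$, the bits $\xi_{2i-1},\xi_{2i}$ are independent and fair. If both equal one and $X_r\ge2i$, the two run starts supply a late and an early element. At most one pair is incomplete, so
$$R\ge\mathbb EG\ge\tfrac14\mathbb E\lceil X_r/2\rceil-1.$$
Since $R\ge8$, this yields
$$\mathbb EX_r\le8(R+1)\le9R.\tag{11}$$

**A tracking zigzag.** Now define
$$r_s=\begin{cases}\min\{r\ge r_{s-1}:g_s(r)=1\},&s\text{ odd},\\ \max\{r\le r_{s-1}:g_s(r)=0\},&s\text{ even}.\end{cases}$$
Each $i\le\ell/2$ with $(b_{2i-1},b_{2i})=(1,0)$ contributes an interval. Hence $\mathbb EG\ge\ell/8$.

View the zigzag as a walk with $V$ unit moves. If it leaves $r$ upward during stage $s$, then $g_s(r)=0$. If it leaves $r$ downward, then $g_s(r)=1$. So the sequence of directions of its departures from $r$ has at most $X_r$ runs.

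Suppose that two consecutive departures from $r$ have the same direction. Then the walk returned to $r$ and turned around there, so the later departure occurs in a stage $s$ with $r_{s-1}=r$. The number of departures from $r$ is therefore at most $X_r+|\{s:r_{s-1}=r\}|$. Summing over $r$ gives $V\le\ell+\sum_rX_r$.

Take expectations in (10) and use (11):
$$\frac{m\ell}8\le R\ell+9R^2(m+1)\le R\ell+18R^2m.$$
Either $R\ge m/16$ or $R^2\ge\ell/288\ge n/48^2$. As $\rho\ge R/8$, the theorem follows. ∎

For Remark 4.1, set $g_s(r)=1$ when the output exceeds $a_s$ with probability at least $1/2$. Define $G$ from $b$ and $g$ as before. Each counted interval contains a late and an early element with probability at least $1/4$. So (10) holds with $R=16(\rho+1)$, and the rest of the argument is unchanged.

### E.2 Proofs of Theorems 4.3 and 4.5

Let $\pi$ be a Kemeny ranking. For the chosen $M$, the factor in Lemma 4.4 is at most $C=16\sqrt{n/\eta}+2/\eta+48$. Summing over $j$ and using (1) gives $m\,d_\tau(\hat\sigma,\pi)\le2C\cdot\mathrm{OPT}$. By the triangle inequality, Algorithm 1 has ratio at most $1+2C$.

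Copying $\sigma_1$ is also a coordinatewise rule, and the triangle inequality bounds its ratio by $m-1$. Together with Theorem 4.1, these two bounds prove Theorem 4.3.

For Theorem 4.5, Lemma 4.6 gives the prefix-respecting property and, with (1), the upper bound $4h-2$. Lemma 4.7 at the root, with $q=h+1$, gives the lower bound $h$.

Finally, descend from the root through larger children until reaching a node with $n/3\le|v|\le2n/3$. Lemma 4.7 applies there with $q=\lceil\log_2(n/3)\rceil+1$. It gives a ratio of at least $2\log_2(n/3)+1-o(1)$, which exceeds $2\log_2n-3$ for large $n$. ∎

### E.3 Proof of Theorem 4.8

Let $\mu(x,y,z)$ be the decoded median of three permutations, and let $\mu_T$ be this operation for the code of a tree $T$. A *halfspace* is a nonempty proper set $\{\sigma:\Phi_i(\sigma)\le c\}$ or its complement. An output lies in a halfspace exactly when more than half of the inputs do. A set $K$ *splits* $E$ if $E$ meets both $K$ and its complement.

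Call $C$ *convex* if $\mu(x,y,z)\in C$ for all $x,y\in C$ and all $z$. Halfspaces are convex, and so are intersections of convex sets. The median of $s\ge1$ copies of $x$, $s$ copies of $y$ and one copy of $z$ is $\mu(x,y,z)$. The hypothesis therefore says that every set $\{\sigma:\mathrm{Top}_j(\sigma)=S\}$ is convex. In particular, the sets
$$F_a=\{\sigma:a\text{ is first}\},\qquad L_a=\{\sigma:a\text{ is last}\}$$
are convex. We use three facts. The first two apply to tree codes as well, by Lemma 4.6.

**(a)** *Three pairwise intersecting convex sets have a common point.* Take the median of one point from each pairwise intersection.

**(b)** *Let $x,y$ be adjacent, meaning $d_\tau(x,y)=1$. Then $K(x,y)=\{z:\mu(x,y,z)=x\}$ is the unique halfspace containing $x$ but not $y$. It contains every convex set that contains $x$ but not $y$.*

To see this, note that $x,y$ are the only permutations having all the top sets that they share. So $\{x,y\}$ is convex, and $\mu(x,y,z)\in\{x,y\}$. A halfspace containing $x$ but not $y$ exists by injectivity, and it contains $\mu(x,y,z)$ exactly when it contains $z$. The last assertion follows from the definition of convexity.

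**(c)** *Suppose that $\mu=\mu_T$ on a set $E$. If a halfspace of $\Phi$ and a halfspace of the tree code both contain $x$ and omit $y$, for some adjacent $x,y\in E$, then they agree on $E$.* This is immediate from (b).

We prove by induction on $n$ that there is a tree $T$ for which **every $H_v(i,i')$ is a halfspace of $\Phi$**. The induction uses only injectivity, closure under medians of three, and convexity of the sets $\{\mathrm{Top}_j=S\}$. The sets $H_v(i,i')$ separate all permutations, so by (5) the claim implies that the two aggregators coincide. The case $n=2$ is trivial. Let $n\ge3$.

**Step 1: constructing the tree.** Apply (b) to adjacent words $ab\cdots$ and $ba\cdots$. There is a unique halfspace $K_{ab}$ that contains $F_a$ and avoids $F_b$, and its complement is $K_{ba}$. Color the pair $\{a,b\}$ by the partition $\{K_{ab},K_{ba}\}$.

No triple $a,b,c$ receives three distinct colors. Suppose otherwise, and let $X$ be the convex set on which $\mathrm{Top}_3=\{a,b,c\}$. If $K_{ab}$ avoided $F_c\cap X$, it would separate $acb\cdots$ from $cab\cdots$ and so equal $K_{ac}$. Hence $K_{ab}$ meets $F_c\cap X\subseteq K_{ca}$. By cyclic symmetry, the sets $K_{ab}\cap X$, $K_{bc}\cap X$, $K_{ca}\cap X$ intersect pairwise. A common point could begin with none of $a,b,c$, contradicting (a).

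Now let $U\subseteq[n]$ with $|U|\ge2$. Among the $K_{ab}$ with $a,b\in U$, choose $K$ to maximize the size of
$$W=\{w\in U:K\text{ does not split }F_w\}.$$
Write $W=A\sqcup B$ according to the side of $K$ containing $F_w$. Both parts are nonempty, and all pairs between them have the color of $K$.

Suppose that $c\in U\setminus W$. No pair containing $c$ has the color of $K$. So $\{a,c\}$ and $\{b,c\}$ have equal colors for all $a\in A$ and $b\in B$. It follows that all pairs $\{w,c\}$, $w\in W$, have one color. Its halfspaces split no $F_w$ with $w\in W\cup\{c\}$, contradicting maximality. Thus $W=U$.

Start with $U=[n]$ and recurse on $A$ and $B$. We obtain a tree $T$ and halfspaces $K_v$ with $K_{ab}=K_v$ for all $a\in A_v$, $b\in B_v$. Each set $F_v=\bigcup_{a\in v}F_a$ is an intersection of halfspaces along the path from the root, so it is convex.

**Step 2: $\mu=\mu_T$ on every $L_y$.** Write $ab|c$ if some node contains $a$ and $b$ but not $c$. These relations determine a binary tree. We have
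$$ab|c\iff K_{ac}=K_{bc}.\tag{12}$$
The forward implication holds by construction. If instead $bc|a$, then $K_{ac}$ avoids $F_b$ while $K_{bc}$ contains it, and the case $ac|b$ is symmetric. For a tree code, (12) holds for its own tree, with $K_v=H_v(1,1)$. In view of (b), a tree is therefore determined by its median operation.

Restrict $\Phi$ to $L_y$. By induction, its median is that of a tree on $[n]\setminus\{y\}$. The halfspaces $K_{ab}$ of the restriction are the sets $K_{ab}\cap L_y$. By (12), every relation $ab|c$ of $T$ not involving $y$ holds in this tree. So the tree is $T-y$, obtained by deleting the leaf $y$ and suppressing its parent.

The restrictions of $\mu_T$ to $L_y$ and to $F_y$ also equal $\mu_{T-y}$, because each set $H$ of $T-y$ is, up to complement, the restriction of a set $H$ of $T$. This proves the step.

**Step 3: $K_v=H_v(1,1)$.** We check this on each $L_y$. If $A_v\setminus\{y\}$ and $B_v\setminus\{y\}$ are nonempty, choose $a$ and $b$ from them and apply (c) to $ab\cdots y$ and $ba\cdots y$.

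If $A_v=\{y\}$, then $K_v\cap F_v=F_y$ avoids $L_y$. Both $K_v$ and $L_y$ meet $F_v$, so (a) gives $K_v\cap L_y=\emptyset$. The set $H_v(1,1)\cap L_y$ is empty too. The case $B_v=\{y\}$ is symmetric.

**Step 4: $\mu=\mu_T$ on every $F_x$.** Apply Steps 1–3 to the reversed words. We obtain a tree $T'$ such that $\mu=\mu_{T'}$ on every $F_x$, and such that its sets $H_v(|A_v|,|B_v|)$ are halfspaces of $\Phi$. We show that $T=T'$.

If $n\ge5$, take any triple and two elements $x,y$ outside it. Restricting to $F_x\cap L_y$ gives $T-x-y=T'-x-y$. The trees thus agree on every triple.

For $n\le4$, first observe that $T$ and $T'$ have the same two-element nodes. If $\{a,b\}$ is a node of $T$, then $\{a\text{ precedes }b\}$ is a halfspace by Step 3. It separates $L_b$ from $L_a$. By the reversed Step 1, it splits no $L_c$ with $c$ in the smallest node of $T'$ containing $a$ and $b$. But it splits every $L_c$ with $c\ne a,b$, so that node is $\{a,b\}$. The converse is symmetric.

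The only remaining case is $T=(((ab)c)d)$ and $T'=(((ab)d)c)$. Let $K=K(cdab,cadb)$, and apply (c) three times.

- On $F_c$, using $T'$, we get $K\cap F_c=\{cdab,cdba\}$.
- On $L_b$, using $T$, the set $K$ consists of the words with $d$ in the first two positions. It therefore contains $adcb$ and omits $acdb$.
- On $F_a$, using $T'$ and this last pair, $K$ consists of the words with $c$ in the last two positions. It therefore contains $abcd$.

Thus $K$, $F_c$ and $L_d$ intersect pairwise but have no common point, contradicting (a).

**Step 5: the remaining sets $H=H_v(i,i')$.** We first prove a propagation rule. Let $\{E,E'\}=\{F_x,L_y\}$ with $x\ne y$. *If $H$ splits $E$ and a halfspace $K$ of $\Phi$ agrees with $H$ on $E$, then $K$ agrees with $H$ on $E'$.*

The set $E\cap E'$ is connected under adjacent transpositions. If $H$ splits it, then $H$ separates an adjacent pair in it, and (c) applies to $E'$. Otherwise, after complementing both sets if necessary, $E\cap E'\subseteq H\cap K$. Fact (a), applied to $E$, $E'$ and the complement of $K$, gives $E'\subseteq K$. The same argument in the tree code gives $E'\subseteq H$. This proves the rule.

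By Steps 3 and 4, we may assume that $(i,i')$ is neither $(1,1)$ nor $(|A_v|,|B_v|)$. Exchanging the roles of the children if necessary, let $i\ge2$. Then $H$ splits $F_x$ for every $x\in A_v$. If $i'<|B_v|$, it also splits $L_y$ for every $y\in B_v$. Otherwise $2\le i<|A_v|$, and it splits $L_y$ for every $y\in A_v$.

In both cases there are distinct $x,x',y$ such that $H$ splits $F_x$, $L_y$ and $F_{x'}$. By (b) and (c), some halfspace $K$ agrees with $H$ on $F_x$. Agreement propagates to $L_y$, and then to $F_{x'}$. From $F_x$ or $F_{x'}$ it propagates to every $L_z$. Hence $K=H$, which completes the induction.

**The length.** Consider the $\sum_v|A_v|$ halfspaces $H_v(i,i)$ with $i\le|A_v|$. Membership in them can be prescribed independently: at each $v$, begin the merge with $|A_v|$ blocks, each of the form $AB$ or $BA$. Two halfspaces from the same coordinate of $\Phi$ cannot realize all four membership patterns. So these halfspaces come from distinct coordinates, and $N\ge\sum_v|A_v|$. ∎

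### E.4 Proof of Corollary 4.9

Let $T$ be the tree given by Theorem 4.8, and let $h$ be its height.

1. There are $n-1$ internal nodes, so $N=n-1$ forces $|A_v|=1$ for all $v$. Thus $T$ is a caterpillar, and the ratio is at least $h=n-1$. The median minimizes the total $\ell_1$ distance to the Lehmer codes, so (2) gives the matching upper bound.

2. Call the edge from $v$ to $A_v$ *light*. The sum $\sum_v|A_v|\le kn$ counts the light edges on all root-to-leaf paths. So at least $n/(k+1)$ leaves have at most $k$ light edges on their path. A leaf is determined by the depths of these edges. Hence $(h+1)^k\ge n/(k+1)$, and $h\ge\frac12n^{1/k}-1$.

   Conversely, let $s=\lceil n^{1/k}\rceil$. Start from one leaf, and in each of $k$ rounds replace every leaf by a caterpillar with $s$ leaves. Then delete leaves until $n$ remain. Each round contributes at most $n$ to $\sum_v|A_v|$, and the height is at most $k(s-1)\le kn^{1/k}$. Theorem 4.5 gives both bounds on the ratio.

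3. Apply Theorem 4.5 to $T$ for the lower bound, and to a tree of height $\lceil\log_2n\rceil$ for the upper bound. ∎

## References

[1] N. Ailon, M. Charikar and A. Newman, "Aggregating inconsistent information: ranking and clustering," *Journal of the ACM*, 2008.

[2] R. Fagin, R. Kumar, M. Mahdian, D. Sivakumar and E. Vee, "Comparing and aggregating rankings with ties," *PODS*, 2004.

[3] C. Kenyon-Mathieu and W. Schudy, "How to rank with few errors," *STOC*, 2007.

[4] P. Li, A. Mazumdar and O. Milenkovic, "Efficient rank aggregation via Lehmer codes," *AISTATS*, 2017; arXiv:1701.09083.

[5] A. Korba, A. Garcia and F. d'Alché-Buc, "A structured prediction approach for label ranking," arXiv:1807.02374, 2018.

[6] J. Sima, V. Rana and O. Milenkovic, "Federated aggregation of Mallows rankings: a comparative analysis of Borda and Lehmer coding," arXiv:2409.00848, 2024.

[7] D. Wang, A. Mazumdar and G. Wornell, "Compression in the space of permutations," arXiv:1406.7435, 2014.

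[8] P. Diaconis and R. L. Graham, "Spearman's footrule as a measure of disarray," *Journal of the Royal Statistical Society B*, 1977.

[9] A. Carmel, D. Das and T.-L. Nguyen, "A scalable and unified framework to weighted rank aggregation," *ICALP*, 2026; arXiv:2605.09653.

[10] M. Bouvel, L. Ferrari and B. E. Tenner, "Between weak and Bruhat: the middle order on permutations," preprint, 2024.

[11] L. Schwob, "Middle orders: all distributive lattices between weak and Bruhat," arXiv:2606.12129, 2026.

[12] K. Nehring and C. Puppe, "The structure of strategy-proof social choice, Part I: General characterization and possibility results on median spaces," *Journal of Economic Theory*, 2007.

[13] T. Gallai, "Transitiv orientierbare Graphen," *Acta Mathematica Academiae Scientiarum Hungaricae*, 1967.
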